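\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\op}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Large Deviations of Partition Functions on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log partition function of a dense graphical model is determined, up to a small error, by a summary of constant size. On graphs of bounded degree, a constant time algorithm may see nothing but a tree, while hidden structure increases the log partition function by $\Omega(n)$. We ask whether hidden structure can also decrease it.

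We show that it essentially cannot. For every finite spin system with bounded local interactions, at every temperature, the fraction of $d$-regular graphs whose log partition function is $\eps n$ below the typical value is $e^{-\omega(n)}$. We also prove a full large deviation principle for the log partition function. No convexity, correlation decay or replica symmetry is assumed. In particular, the uniformly random regular graph has the smallest free energy among all regular block models, planted models and random lifts, for all spin systems at once.

As an application, we show that the maximum cut of a random regular graph agrees, up to $o(n)$, with the optimum of the $\pm J$ spin glass on the same graph. This is the antiferromagnetic half of a prediction of Zdeborov\'a and Boettcher.
\end{abstract}

\section{Introduction}

Jain, Koehler and Mossel \cite{jkm} used the weak regularity lemma \cite{fk} to approximate the log partition function of a dense graphical model in constant time. Regularity also underlies the large deviation theory of dense random graphs \cite{cv}. In the dense setting there is a simple extremal principle. For any pairwise interaction of fixed total strength, the complete graph asymptotically has the smallest log partition function among all regular graphs. Indeed, its optimal mean-field solution gives every vertex the same marginal, and this solution has the same value on every regular graph.

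For graphs of bounded degree there is no such summary. A random regular graph, a random bipartite regular graph and a regular graph with a planted coloring all look like the same tree to a constant time algorithm. At low temperature, the value on the random graph involves replica symmetry breaking, and is in general out of reach of local constructions \cite{gs}. There is thus no evident way to carry a solution over from the random graph to other graphs. Nevertheless, the extremal principle survives. Informally, we prove:

\begin{theorem}
For every spin system, all but a superexponentially small fraction of $d$-regular graphs have log partition function at least that of a typical one, minus $\eps n$. Moreover, the log partition function satisfies a large deviation principle at speed $n$.
\end{theorem}

Three comments explain the scope of the result.
\begin{itemize}
\item Martingale concentration gives a bound of $e^{-c\eps^2n}$, which says nothing about planted distributions, since these live on exponentially small sets. Our bound covers all of them simultaneously (Corollary~\ref{cor:planted}).
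\item The theorem allows random signs, and more generally random group elements, on the edges. A union bound over all signings is then affordable, and identifies the maximum cut with a spin glass optimum (Theorem~\ref{thm:cut}).
\item The asymmetry between the two tails and the regularity of the graph are both essential (Section~\ref{sec:tight}).
\end{itemize}

For the Sherrington--Kirkpatrick model without external field, the superexponential lower tail is equivalent to a prediction of Dotsenko, Franz and M\'ezard \cite{dfm} on negative moments, proved by Talagrand \cite{tal}. Large deviations of diluted models were studied nonrigorously in \cite{pr}. Related comparison inequalities are known for ferromagnets \cite{ruozzi} and for balanced multi-species Gaussian models \cite{bates}. On sparse random graphs, the standard tool is the interpolation method, which needs a convexity assumption even to show that the typical value has a limit \cite{bgt,gam,salez}; see \cite{gam,hls,bbs} for the general question, \cite{mp} for a formula in a convex class, and \cite{cim,chi} for recent progress on dense non-convex models. We do not assume that this limit exists, and obtain it along the way. The closest work in method is that of Backhausz, Bordenave and Szegedy \cite{bbs}, who gave a sufficient condition, in terms of the entropy of couplings, for a process on the tree to appear on a typical graph.

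\section{Overview of results}

\subsection{Notation and definitions}
Fix $d\ge3$ and a finite group $\Gamma$; the case of trivial $\Gamma$ is that of ordinary graphs. Throughout, $dn$ is even.

\begin{defn}
A \emph{graph} is a perfect matching $h\leftrightarrow h'$ of the half-edges $[n]\times[d]$, together with \emph{twists} $g_h\in\Gamma$ satisfying $g_{h'}=g_h^{-1}$. We write $\mathcal G_n$ for the set of graphs and $\G$ for a uniformly random one. A \emph{labeling} assigns to vertices, half-edges, or both, elements of a finite set on which $\Gamma$ acts. A label $a$ on the far side of $h$ is seen from $h$ as $g_ha$.
\end{defn}

Let $\T$ be the $d$-regular tree with root $o$, and let $B_r$ be the ball of radius $r$ around $o$, including all half-edges at its vertices. We write $|B_r|$ for its number of vertices.

\begin{defn}
A \emph{process} is a random labeling of $\T$ whose law is invariant under the automorphisms of $\T$ and under $\Gamma$. The \emph{statistics} $\mu(G,x)$ of a labeled graph is the law of the following process. Unfold $G$ onto $\T$ from a uniform vertex, taking the half-edges at each vertex in random order. Transport all labels to the root along the twists, and apply one uniform element of $\Gamma$ to all of them. Its restriction to $B_r$ is denoted $\mu_r(G,x)$.
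\end{defn}

We identify a process with its law, and fix a metric for weak convergence.

\begin{defn}
A \emph{spin system} consists of a finite $\Gamma$-set $\Omega$, a radius $r_0$, and a function $F$ of laws on labelings of $B_{r_0}$ which is Lipschitz in total variation. Its partition function is
\[ Z(G)=\sum_{\sigma\in\Omega^n}\exp\big(nF(\mu_{r_0}(G,\sigma))\big),\qquad \Phi(G)=\log Z(G). \]
\end{defn}

Linear $F$ gives Ising and Potts models of either sign, the $\pm J$ spin glass (with $\Gamma=\{\pm1\}$), and all other invariant positive local interactions. Nonlinear $F$ allows global penalties, such as the one in minimum bisection. Optimization problems are obtained by multiplying $F$ by a large constant.

\subsection{Main results}

\begin{theorem}\label{thm:lower}
For every spin system there is a constant $\varphi$ such that $\Phi(\G)/n\to\varphi$ in probability and, for every $\eps>0$,
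\[ \lim_{n\to\infty}\frac1n\log\Pr[\Phi(\G)\le n(\varphi-\eps)]=-\infty. \]
\end{theorem}

\begin{theorem}\label{thm:ldp}
For every spin system, $\Phi(\G)/n$ satisfies a large deviation principle at speed $n$. The rate function is infinite on $(-\infty,\varphi)$, vanishes only at $\varphi$, and is nondecreasing on $[\varphi,\infty)$. Consequently $\lim_n n^{-1}\log\E Z(\G)^\theta$ exists for every real $\theta$, and equals $\theta\varphi$ for $\theta\le0$.
\end{theorem}

Since $\G$ is simple with probability bounded away from zero, Theorem~\ref{thm:lower} also holds for uniformly random simple graphs. The inequality $Q(A)\log(1/P(A))\le \mathrm{KL}(Q\|P)+\log2$ gives:

\begin{corollary}\label{cor:planted}
If the law of $G_n$ has relative entropy $O(n)$ with respect to the law of $\G$, then $\Phi(G_n)\ge n\varphi-o(n)$ with high probability (w.h.p.), for every spin system.
\end{corollary}

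This applies, for example, to random bipartite regular graphs, regular stochastic block models, and random lifts of any fixed $d$-regular graph.

\subsection{Maximum cuts and spin glasses}
Zdeborov\'a and Boettcher \cite{zb} conjectured that the maximum cut and the minimum bisection of a random regular graph add up to $dn/2+o(n)$. The underlying prediction is that the ground state energy at zero magnetization does not depend on the fraction of antiferromagnetic edges. Dembo, Montanari and Sen \cite{dms} confirmed the conjecture to order $\sqrt d$ as $d\to\infty$. We show that the antiferromagnet and the spin glass agree exactly, for every degree and temperature. For signs $J_e\in\{\pm1\}$, let $Z_J=\sum_{\sigma\in\{\pm1\}^n}\exp(\beta\sum_{e=uv}J_e\sigma_u\sigma_v)$.

\begin{theorem}\label{thm:cut}
Fix $\beta>0$. On a random $d$-regular graph, let $\varphi$ be the limit of $n^{-1}\log Z_J$ for uniformly random signs.
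\begin{enumerate}
\item[(a)] W.h.p., every signing $J$ satisfies $\log Z_J\ge n\varphi-o(n)$.
\item[(b)] If the signs are independently negative with probability $q\in[1/2,1]$, then $n^{-1}\log Z_J\to\varphi$ in probability.
\item[(c)] W.h.p.\ the maximum cut is $\max_\sigma\#\{e=uv:J_e\sigma_u\sigma_v=1\}+o(n)$, where $J$ is uniformly random.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\Gamma=\{\pm1\}$. Each signing has probability $2^{-dn/2}$, so (a) follows.

By (a) and concentration, for (b) it suffices to show that raising $q$ from $1/2$ increases $\E\log Z_J$ by at most $o(n)$. Delete $\lceil\sqrt n\rceil$ random edges, and change the laws of the remaining signs one at a time. Given the other edges, the edge in question joins a uniform pair among $N\ge2\sqrt n$ free half-edges. Let $c$ be the correlation of its endpoints in the model without it. The expected change is
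\[ -(2q-1)\sum_{k\text{ odd}}\frac{\tanh^k\beta}{k}\,\E c^k. \]
Entrywise powers of a correlation matrix are positive semidefinite, so $\E c^k\ge-1/(N-1)$. The total change is therefore at most $O(\sqrt n)$. Part (c) follows by taking $q=1$ and $\beta\to\infty$.
\end{proof}

The other half of the conjecture, which compares minimum bisection with the spin glass, is not addressed here.

\subsection{Tightness of our results}\label{sec:tight}
The upper tail is in general only exponentially small, because $\G$ is bipartite with probability $e^{-O(n)}$. The lower tail can be as large as $e^{-O(n\log n)}$, because a union of cliques has smaller independence ratio than a typical graph. Finally, Theorem~\ref{thm:lower} fails for sparse Erd\H{o}s--R\'enyi graphs, where changing the average degree costs only $e^{-O(n)}$. We leave open whether the true speed of the lower tail is $n\log n$.

\subsection{Outline of the techniques}
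The annealed entropy $\Sigma(X)$ of a process $X$ is the growth rate of the expected number of labelings with statistics $X$. Our central notion is the following.

\begin{defn}
A process $X$ with $\Sigma(X)>-\infty$ is \emph{rigid} if for all $\rho$ and $c>0$ there is $\gamma>0$ with the following property. Every process $(X,Y)$, with any finite label set for $Y$, such that $I(X_{B_\rho};Y)\ge c$ satisfies
\[ \Sigma(X,Y)\le\Sigma(X)+\Sigma(Y)-\gamma. \]
\end{defn}

The first part of the proof shows that the statistics of Gibbs samples can be approximated by a rigid process. In Section~\ref{sec:markov}, we rewire a few edges to make the statistics Markov. In Section~\ref{sec:fixed}, we deduce that the resulting Markov chain has no belief propagation fixed point with appreciable excess Bethe entropy. In Section~\ref{sec:coupling}, we show that these fixed points control $\Sigma(X,Y)$ for arbitrary $Y$. In Section~\ref{sec:rigid}, a small amount of percolation makes the inequality strict.

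The second part (Section~\ref{sec:tilt}) treats the graph tilted by $Z^{-\theta}$. This graph can be simulated by an adversary who adds edges in a bounded number of rounds, with biased probabilities. By rigidity, almost all labelings with statistics $X$ are equidistributed with respect to the adversary's bias. The bias therefore does not reduce their expected number, and a second moment argument carries them to the next round.

Several ingredients are borrowed. Annealed entropy is due to Bowen \cite{bowen} and Bordenave and Caputo \cite{bc}; see also \cite{bs,bbs}. The forgetting of boundary conditions in Section~\ref{sec:fixed} is endogeny in the sense of \cite{ab}. Lemma~\ref{lem:potential} and the shift argument in Section~\ref{sec:coupling} adapt the analysis of spatially coupled codes \cite{kru,kymp}. The device of placing many copies of a labeling on one graph, so that the cost of the graph is paid only once, appears in \cite{ind}.

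\section{Preliminaries}
We write $H$ for entropy, $H(t)$ for binary entropy, and $I$ for mutual information. A \emph{switching} replaces two edges by two twisted edges on the same half-edges. It changes $\Phi$ by at most a constant $L$, so $\Pr[|\Phi-\E\Phi|\ge\eps n]\le2e^{-c\eps^2n}$ \cite[Theorem 2.19]{wormald}. The same holds conditionally on any set of edges.

For fixed $R$ and $\eta>0$, the probability that $\eta n$ vertices have a cycle in their $R$-ball is $e^{-\omega(n)}$. Indeed, this forces $cn$ disjoint short cycles, and the expected number of such collections is at most $e^{O(n)}/\lfloor cn\rfloor!$. We may therefore assume that all graphs in our counts are locally tree-like.

\subsection{Annealed entropy}
Let $A$ be a finite $\Gamma$-set with an equivariant involution $a\mapsto\bar a$. A labeling of half-edges by $A$ is \emph{compatible} if $a_h=g_h\bar a_{h'}$ for every edge. The \emph{star} at a vertex is the tuple of labels on its half-edges.

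A \emph{star law} is a law $\nu$ on $A^d$, invariant under permutations and $\Gamma$, whose marginal $p$ satisfies $p(a)=p(\bar a)$. We discard labels with $p(a)=0$ when convenient, and put
\[ \Sigma(\nu)=H(\nu)-\tfrac d2H(p). \]
The \emph{chain} of $\nu$ is the compatible process with stars of law $\nu$ in which the two sides of any edge are independent given its label.

Given a labeling, let $t_r(h)$ be the isomorphism class of the unfolded labeled branch behind $h$, to depth $r-1$ from the vertex of $h$. The \emph{$r$-type} of $h$ is $(t_r(h),g_ht_r(h'))$, and the involution swaps the two entries. The $r$-types are compatible, and their star statistics are equivalent to $\mu_r$. By induction on depth, \emph{any rewiring that is compatible with the $r$-types preserves them}.

For a process $X$, let $\Sigma_r(X)=\Sigma(\nu)$, where $\nu$ is the star law of its $r$-types. Reading the original labels off the chain of $\nu$ gives a process $X^{(r)}$ which agrees in law with $X$ on $B_r$. The entropy of ordering a branch cancels between the two terms of $\Sigma(\nu)$, so
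\begin{equation}\label{eq:sigma}
\Sigma_r(X)=H(X_{B_r})-\tfrac d2H(X_{B_r\cap B_r'}),
\end{equation}
where $B'_r$ is the ball around a neighbor of $o$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] Suppose $N\le dn$ labeled half-edges admit a compatible twisted matching, and their empirical law averaged over $\Gamma$ is $p$. Then a fraction $\exp(-\frac N2H(p)+o(n))$ of their twisted matchings is compatible.
\item[(b)] The expected number of compatible labelings of $\G$ with star statistics within $\eta$ of $\nu$ is at most $\exp(n(\Sigma(\nu)+o_\eta(1)))$ for large $n$.
\item[(c)] The expected number of labelings with $\mu_r$ within $\eta$ of $X_{B_r}$ is $\exp(n(\Sigma_r(X)+o_\eta(1)))$ for large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), each $\Gamma$-orbit $O$ must be matched to $\bar O$, and each twist is then correct with probability $1/|O|$. Stirling's formula gives the claim. There are at most $\exp(n(H(\nu)+o_\eta(1)))$ ways to choose the stars, which gives (b) and the upper bound in (c). For the lower bound, draw independent stars of $r$-types and match all but $o(n)$ half-edges compatibly.
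\end{proof}

Thus $\Sigma_r(X)$ decreases to a limit $\Sigma(X)\in[-\infty,\infty)$. By compactness, if $\mathcal K$ is a closed set of processes on a fixed label set, then
\begin{equation}\label{eq:first}
\E\,\#\{x:\mu(\G,x)\text{ is within }o(1)\text{ of }\mathcal K\}\le\exp\big(n\sup\nolimits_{\mathcal K}\Sigma+o(n)\big).
\end{equation}
For a process $U$, let $U_v$ denote its labels at $v$ and at the half-edges of $v$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] $\Sigma(U,Y)\le\Sigma(Y)+H(U_o|Y)$. If $U$ is a labeling of edges, the last term can be replaced by $\frac d2H(U_e|Y)$. If $U$ is a function of $Y$ of finite radius, then $\Sigma(U,Y)=\Sigma(Y)$.
\item[(b)] If $U$ and $Y$ are independent, then $\Sigma(U,Y)=\Sigma(U)+\Sigma(Y)$.
\item[(c)] Suppose that, given $Y$, the $U_v$ form a Markov chain on $\T$ whose vertex and edge marginals are determined by the stars of $\ell$-types of $Y$ at the vertices involved. Then, for a neighbor $o'$ of $o$,
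\[ \Sigma(U,Y)=\Sigma(Y)+H(U_o|Y)-\tfrac d2I(U_o;U_{o'}|Y). \]
In particular, the chain of $\nu$ has annealed entropy $\Sigma(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), given a graph labeled by $y$, encode $u_v$ using the conditional law of $U_o$ given $Y_{B_R}$. Apply Lemma~\ref{lem:count}(c) and let $R\to\infty$. The edge version is identical, and a local function can be applied to every labeling $y$. Part (b) follows from \eqref{eq:sigma}. For (c), add the $\ell$-types to $Y$. Every finite subtree $B$ then has $H(U_B|Y_B)=|B|H(U_o|Y)-(|B|-1)I(U_o;U_{o'}|Y)$. Substitute this in \eqref{eq:sigma}.
\end{proof}

\subsection{Channels and the Bethe entropy}
Fix a star law $\nu$. An observation of $a\sim p$ is summarized by its posterior, which we call a \emph{message}. The law of the message is a \emph{channel}: a probability measure $\pi$ on the simplex over $A$ with mean $p$. Given $a$, the message has law $m(a)\pi(dm)/p(a)$. All our channels are $\Gamma$-invariant.

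Write $\pi\preceq\pi'$ if a $\pi$-message can be simulated from a $\pi'$-message. By Blackwell's theorem \cite{blackwell}, this holds if and only if $\int\phi\,d\pi'\le\int\phi\,d\pi$ for all continuous concave $\phi$. Monotone sequences of channels converge weakly. The perfect channel is denoted by $\Delta$.

For conditionally independent messages $m\sim\alpha$ about $a$ and $m'\sim\beta$ about $\bar a$, put
\[ I(\alpha)=I(a;m),\qquad D(\alpha,\beta)=I(m;m'),\qquad J(\alpha,\beta)=H(a|m,m'). \]
Then $J(\alpha,\beta)=H(p)-I(\alpha)-I(\beta)+D(\alpha,\beta)$. The form $J$ is symmetric and bilinear, and
\begin{equation}\label{eq:pos}
J(\alpha-\alpha',\beta-\beta')\ge0\qquad\text{if }\alpha\succeq\alpha'\text{ and }\beta\succeq\beta'.
\end{equation}
Indeed, the left side is the mutual information of the two finer messages given the two coarser ones.

An \emph{observation scheme} consists of $t\in(0,1]$ and a symmetric, equivariant, possibly noisy observation $W$ of the star $s\sim\nu$. Each half-edge is independently marked \emph{open} with probability $t$, and otherwise \emph{closed}. We observe $W$, the marks, and a $\pi$-message about $\bar s_i$ for every open $i$. Let $S(\pi)$ be the conditional entropy of $s$. Let $\op\pi$ be the channel for $s_1$ when the mark and message at position $1$ are omitted. The \emph{Bethe entropy} is
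\[ \B(\pi)=S(\pi)-\tfrac{dt}2J(\pi,\pi). \]
The map $\op$ is monotone. Moreover $\op$, $S$ and $J$ are weakly continuous, since Bayes' formula is continuous wherever its denominator is positive. Let $\B^*$ be the maximum of $\B$ over the fixed points of $\op$.

\begin{lemma}\label{lem:potential}
If $\op\pi\succeq\pi$ or $\op\pi\preceq\pi$, then $\op^k\pi$ converges monotonically to a fixed point whose Bethe entropy is at least $\B(\pi)$.
\end{lemma}
\begin{proof}
Given $s_1$, the message at position $1$ says nothing further about $s$. Hence along any segment $\pi_u=(1-u)\pi+u\pi'$,
\begin{equation}\label{eq:der}
\tfrac{\partial}{\partial u}S(\pi_u)=dt\,J(\op\pi_u,\pi'-\pi).
\end{equation}
For $\pi'=\op\pi$, the derivative of $\B(\pi_u)$ is $dt\,J(\op\pi_u-\pi_u,\op\pi-\pi)$. This is nonnegative by \eqref{eq:pos}, since $\op\pi$ lies between $\pi_u$ and $\op\pi_u$. Now iterate.
\end{proof}

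The \emph{plain} scheme has $t=1$ and no observation $W$. For this scheme we define
\[ \kappa(\nu)=\B^*-\Sigma(\nu). \]

\section{Making the statistics Markov by rewiring}\label{sec:markov}
The next lemma produces labelings that are close to Markov at \emph{every} radius, at a cost that does not depend on the radius.

\begin{lemma}\label{lem:markov}
Suppose that along a subsequence, $\Phi(\G)=n(y+o(1))$ on an event of probability at least $e^{-n(I_0+o(1))}$. Then there are a process $P$ with $\Sigma(P)+F(P)\ge y-I_0$ and numbers $\eps_r\to0$ such that, for all large $r$ and every neighborhood $\mathcal U$ of $P^{(r)}$,
\[ \limsup_n\frac1n\log\Pr[\exists\sigma:\mu(\G,\sigma)\in\mathcal U]\ge-I_0-\eps_r. \]
\end{lemma}
\begin{proof}
Each $\mu_R$ takes polynomially many values. A diagonal argument gives a further subsequence, a process $P$, and sets $\mathcal E_n$ of pairs $(G,\sigma)$ with $G$ in the given event, such that $\mu(G,\sigma)\to P$ uniformly and
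\[ |\mathcal E_n|\ge|\mathcal G_n|e^{n(s-I_0-o(1))},\qquad s=y-F(P). \]
Thus $\Sigma(P)\ge s-I_0$, and $\delta_r=\Sigma_r(P)-\Sigma(P)\to0$.

Fix $r\ge r_0$ and integers $R,K$. Decorate each edge independently with a uniform time in $[K]$, an orientation, and a frame, by which we mean a factorization $g_h=f_h^{-1}f_{h'}$. The \emph{key} of $h$ consists of its time, its orientation, and its $r$-type multiplied by $f_h$. Each key $b$ is matched with a conjugate key $\bar b\ne b$. Any matching with this property, with the $f_h$ held fixed, preserves the $r$-types.

If $h$ has time $j$, its \emph{past} is the subgraph of edges with times less than $j$, rooted at $h$. We record the spins, types and decorations at all its vertices and their half-edges, in the frame of $h$. Let $\tau_h$ be the isomorphism class of the past to radius $j(2R+2)$. Among half-edges with key $b$, the empirical law of $(\tau_h,\tau_{h'})$ converges to a law $\gamma_b$ determined by $P$. Let $\gamma_b^\otimes$ be the product of its marginals, let $\theta_b=\|\gamma_b-\gamma_b^\otimes\|_{TV}$, and let $\theta$ be the average of $\theta_b$ over half-edges.

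\emph{Step 1: $\theta\le\sqrt{\delta_r}$.} Fix all spins, types and decorations, and draw a uniform matching that respects the keys, in order of time. The $\tau_h$ at time $j$ are determined by earlier times. By Stirling's formula, the pair laws are near the $\gamma_b$ with probability at most $\exp(-\frac{dn}2\bar I+o(n))$, where $\bar I$ is the average of $\mathrm{KL}(\gamma_b\|\gamma_b^\otimes)$. All these matchings have the same $\mu_r$. On the other hand, almost all decorations of any pair with statistics tending to $P$ have these pair laws. Lemma~\ref{lem:count}(c) gives $\Sigma(P)\le\Sigma_r(P)-\frac d2\bar I$, and Pinsker's inequality completes the step.

\emph{Step 2: rewiring.} Keep each edge independently with probability $\min(1,\gamma_b^\otimes/\gamma_b)(\tau_h,\tau_{h'})$. The measures $(\gamma_b-\gamma_b^\otimes)_+$ and $(\gamma_b^\otimes-\gamma_b)_+$ have the same marginals. We may therefore fix a table of pair counts for the released half-edges which is proportional to the latter, up to $o(n)$. Rematch them uniformly subject to this table, and call the result $G'$. The classes $\tau_h$ always refer to $G$, so the choices at different times are independent. On the edges of $G'$ with key $b$, the pair law tends to $\gamma_b^\otimes$.

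The normalized table has density at most $1/\theta_b$ with respect to a product measure, so its mutual information is at most $\log(1/\theta_b)$. By concavity, the allowed rematchings form a fraction at least
\begin{equation}\label{eq:allowed}
\exp\big(-\tfrac{dn}2\theta\log(1/\theta)-o(n)\big)
\end{equation}
of all key-respecting matchings of the released half-edges.

\emph{Step 3: the new statistics.} Let $N_h$ be the past of $h$ in $G'$, to radius $2R$. Condition on the decorated $G$ and on the choices at time $j$, and explore $N_h$ for a half-edge $h$ of time $j$. As long as the exploration follows kept edges, the probabilities that govern it are determined by $\tau_h$, by our choice of radii. On crossing a new edge, it lands at an asymptotically uniform released half-edge of a given class, and continues from there with a law determined by that class.

Thus the law of $N_h$ asymptotically depends only on $\tau_h$, and explorations that start in disjoint neighborhoods are asymptotically independent. Since the pair law is now $\gamma_b^\otimes$, the two pasts across a random edge of $G'$ with key $b$ are asymptotically independent.

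Consider a labeled finite subtree of $\T$ whose edges have distinct times. By the above, its limiting probability factors across its latest edge. By induction, this probability is the same as for the independently decorated chain of $r$-types. The times in $B_R$ are distinct with probability $1-O_R(1/K)$. Exploring from two independent roots gives concentration. Hence w.h.p.\ $\mu_R(G',\sigma)$ is within $O_R(1/K)+o(1)$ of $P^{(r)}$, and for suitable $R,K$ we have $\mu(G',\sigma)\in\mathcal U$.

\emph{Step 4: counting.} Start from a uniform element of $\mathcal E_n$ with a uniform decoration. Restrict to the likely event that Step 3 succeeds and at most $(\theta+o(1))dn$ half-edges are released. Given the decorated output, there are at most $e^{dnH(\theta)+o(n)}$ choices for the released set. The input is then specified by a key-respecting matching of that set. By \eqref{eq:allowed}, the number of distinct outputs $(G',\sigma)$ is at least $|\mathcal E_n|e^{-2dnH(\theta)-o(n)}$.

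Each $G'$ is within $O(\theta n)+o(n)$ switchings of $G$, so $\Phi(G')\le n(y+C\theta+o(1))$, where $C$ does not depend on $r$. Every output has $F=F(P)+o(1)$. Hence each $G'$ occurs with at most $e^{n(s+C\theta+o(1))}$ configurations $\sigma$. The number of distinct $G'$ is therefore at least $|\mathcal G_n|\exp(-n(I_0+2dH(\theta)+C\theta+o(1)))$, and Step 1 finishes the proof.
\end{proof}

\section{Turning a fixed point into a first moment bound}\label{sec:fixed}
Messages are real vectors, while first moment bounds need finitely many labels. We first show that a small probability of revealing the label pays for quantization.

\begin{lemma}\label{lem:quant}
For every channel $\pi$ and $\eta>0$ there is a finite partition of the simplex, permuted by $\Gamma$, such that the channel $\pi^\circ$ which reports only the cell satisfies $\pi\preceq\eta\Delta+(1-\eta)\pi^\circ$.
\end{lemma}
\begin{proof}
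Subtracting an affine function, it suffices to show $(1-\eta)\int\phi\,d\pi^\circ\le\int\phi\,d\pi$ for concave $\phi\ge0$ vanishing at the vertices. Such a function has $\phi(m)\ge c\phi(z)$ whenever $m\ge cz$ coordinatewise. Divide each open face into countably many cells, in which each positive coordinate varies by a ratio of at most $(1-\eta/2)^{-1}$. Replacing each cell by its mean increases the integral by at most this ratio.

On an open face $f$ of positive mass, $\sup_f\phi\le C\int_f\phi\,d\pi$, where $1/C=\int_f\min\{m(a):m(a)>0\}\,d\pi$. We may thus merge all but finitely many cells of each face, provided their total mass is small enough.
\end{proof}

\begin{lemma}\label{lem:obstruct}
For every star law $\nu$ and $\eps>0$, the chain of $\nu$ has a neighborhood $\mathcal U$ such that $\Pr[\exists x:\mu(\G,x)\in\mathcal U]\le e^{-n(\kappa(\nu)-\eps)}$ for all large $n$.
\end{lemma}
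\begin{proof}
Let $X$ be the chain, and let $\pi_0$ be a maximizing fixed point of the plain scheme.

\emph{Step 1: a stable fixed point.} Let $\op_u=u\Delta+(1-u)\op$. This is the operator of the scheme that reveals the star with probability $u$. The fixed points $\pi_u=\lim_k\op_u^k\pi_0$ increase with $u$, and Lemma~\ref{lem:potential} gives $\B(\pi_u)\ge\B^*-O(u)$. Choose a small $u>0$ at which the monotone function $q(u)=\int\|m\|_2^2\,d\pi_u$ is continuous, and put $\pi=\pi_u$. Given $\eta>0$, define $u'$ by $1-u'=(1-u)(1-\eta)$. Then $\pi_{u'}\to\pi$ as $\eta\to0$.

\emph{Step 2: forgetting the boundary.} Let $V_h$ and $V'_h$ reveal $X_h$ with probabilities $u$ and $\eta$, all independently. Consider the half-edges in the branch behind $h$ that point toward $h$, with $h$ itself at depth $0$. At depth $R$ place conditionally independent $\pi$-messages, called seeds. Let $f_R$ be the posterior of $X_h$ given the seeds and the $V$'s at depths less than $R$. Its channel is $\pi$.

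Let $f_R^+$ be the posterior given also the $V'$'s at these depths. Its channel is $\op_{u'}^R\pi\preceq\pi_{u'}$, so $\E\|f^+_R-f_R\|^2\le q(u')-q(u)$. Now condition on $(X,V)$ and expand $f_R$ in the Efron--Stein decomposition over the seeds. The function $f_R^+$ does not depend on seeds that lie behind a label revealed by $V'$. Each nonempty set of seeds contains such a seed with probability at least $1-(1-\eta)^R$. Therefore
\[ (1-(1-\eta)^R)\,\E\operatorname{Var}(f_R|X,V)\le q(u')-q(u). \]
Letting $R\to\infty$ and then $\eta\to0$ shows that the conditional variance tends to zero. Since $\pi$ is a fixed point, $\E[f_R|X,V]$ is a martingale in $R$. Hence $f_R$ converges in $L^2$ to a function $Y_h$ of $(X,V)$ on the branch, however the seeds are generated. Each $Y_h$ is a $\pi$-message, and these messages satisfy Bayes' recursion.

\emph{Step 3: finite labels.} Fix a small $\eta$, take the partition from Lemma~\ref{lem:quant}, and let $C_h$ be the cell of $Y_h$. From $(C_h,V'_h)$ and fresh randomness, simulate a $\pi$-message $W_h$; averaging over $\Gamma$ makes this simulation equivariant. The $W$'s at depth $R$ are valid seeds. The resulting $f_R$ tends to $Y_h$, and both have law $\pi$. By Lusin's theorem, they lie in the same cell with probability tending to one.

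Choose $R$ large, and then a fine finite equivariant quantization $\tilde W$ of $W$. We obtain a function $\hat C_h$ of the $\tilde W$'s at depth $R$ and the $V$'s at smaller depths, with $H(C_h|\hat C_h)$ as small as we wish.

Let $\Lambda_h$ be the isomorphism class of the array $(V,V',\tilde W)$ at depths $0,\dots,R$ behind $h$, and let $\hat\pi$ be its channel. It can be simulated from $V,V'$ at these depths and $Y$ at depth $R+1$. Thus $\hat\pi\preceq\op_{u'}^{R+1}\pi\preceq\pi_{u'}$. Also $\hat\pi$ dominates the channel of $\tilde W_h$. Since $S$ and $J$ are monotone, $\B(\hat\pi)$ is as close to $\B(\pi)$ as we wish.

Let $\nu'$ be the star law of the compatible labels $(\Lambda_h,\Lambda_{h'})$. The $d$ incoming labels $\Lambda_{\rm in}$ at $o$ are conditionally independent given the star of $X$, so
\[ H(\Lambda_{\rm in})-\tfrac d2H(\Lambda_h,\Lambda_{h'})=\Sigma(\nu)-\B(\hat\pi). \]
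The outgoing label $\Lambda_h$ is determined by $(\Lambda_{\rm in},V_h,V'_h,\tilde W_h)$, and $\hat C_h$ is determined by $(\Lambda_{\rm in},V_h)$. Hence, with $h_0=dH(\tilde W_h|C_h,V'_h)$,
\[ \Sigma(\nu')\le\Sigma(\nu)-\B(\hat\pi)+d\big(H(V_h)+H(V'_h)+H(C_h|\hat C_h)\big)+h_0\le h_0-\kappa(\nu)+\eps/3. \]

\emph{Step 4: counting.} Approximate $C_h$ by an equivariant function of $(X,V)$ of finite radius, and run the construction on a locally tree-like graph with a labeling whose statistics are sufficiently close to $X$. W.h.p.\ the outcome has star statistics close to $\nu'$. By the law of large numbers, its probability given $V,V'$ is w.h.p.\ at most $e^{-n(h_0-\eps/4)}$. The graph thus has at least $e^{n(h_0-\eps/3)}$ such labelings. Lemma~\ref{lem:count}(b) and Markov's inequality finish the proof.
\end{proof}

A \emph{port numbering} $\xi$ orders the half-edges at each vertex, uniformly and independently. For $P$ as in Lemma~\ref{lem:markov}, let $\nu_r$ be the star law of the $r$-types of $(P,\xi)$, with $\xi$ independent of $P$. Its chain is the process of $r$-types of $(P^{(r)},\xi)$, again with $\xi$ independent. Random ports can be added to any labeled graph, so Lemmas~\ref{lem:markov} and~\ref{lem:obstruct} give
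\begin{equation}\label{eq:kappa}
\kappa(\nu_r)\le I_0+\eps_r.
\end{equation}

\section{Bounding joint entropies using spatial coupling}\label{sec:coupling}
The \emph{$t$-percolation} of a process is defined as follows. Mark edges open independently with probability $t$, and place on each open cluster an independent copy of the restriction of the process. The marks $\omega$ are part of the new labeling.

\begin{lemma}\label{lem:spatial}
Fix a star law and an observation scheme $(t,W)$, and let $X$ be the $t$-percolation of the chain. Let $(X,Y)$ be a process in which $Y$ includes $\omega$ and labels $W_v$. Suppose that, given $\omega$, the joint law of $X$ and the $W_v$ on each open cluster is that of independent observations of the stars. Then $\Sigma(X,Y)\le\Sigma(Y)+\B^*$.
\end{lemma}
\begin{proof}
Independently of $(X,Y)$, give the vertices uniform positions $z_v\in\mathbb Z/N\mathbb Z$ whose increments along edges are independent and uniform on $\{-w,\dots,w\}$. By Lemma~\ref{lem:calc}, adding $z$ to $Y$ changes both sides by the same finite amount. Add the stars of $X$ to $Y$ in order of position, applying Lemma~\ref{lem:calc}(a) each time. The total cost is at most the entropy of the star at $o$ given $z,\omega,W$ and the stars at earlier positions.

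Use only the information within distance $k$ in the cluster of $o$, and let $N\to\infty$ and then $k\to\infty$. The cost is at most $S(\bar\pi_0)$, where $(\pi_j)_{j\in\mathbb Z}$ is the least solution of
\[ \pi_j=\Delta\quad(j<0),\qquad\pi_j=\op\bar\pi_j\quad(j\ge0),\qquad\bar\pi_j=\frac1{2w+1}\sum_{|i-j|\le w}\pi_i. \]
By induction on $k$, the channels $\pi_j$ decrease in $j$. Their limit $\pi_\infty$ is a fixed point of $\op$. By \eqref{eq:der}, \eqref{eq:pos} and $J(\Delta,\cdot)=0$,
\[ S(\pi_\infty)-S(\bar\pi_0)\ge dt\sum_{j\in\mathbb Z}J(\pi_j,\bar\pi_{j+1}-\bar\pi_j). \]
Put $\delta_i=\pi_{i+1}-\pi_i$, and let $U$ be uniform on $\{-w,\dots,w\}$. Every $J(\delta_i,\delta_l)$ is nonnegative, and the last sum equals
\[ \sum_{i,l}J(\delta_i,\delta_l)\Pr[U>i-l]=\frac12\sum_{i,l}J(\delta_i,\delta_l)\Pr[U\ne i-l]\ge\frac w{2w+1}J(\pi_\infty,\pi_\infty). \]
Hence $S(\bar\pi_0)\le\B(\pi_\infty)+O(1/w)$. Let $w\to\infty$.
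\end{proof}

Apply this to the plain scheme for $\nu_r$, and remove the independent ports. Every process $(P^{(r)},Y)$ then satisfies
\begin{equation}\label{eq:subadd}
\Sigma(P^{(r)},Y)\le\Sigma_r(P)+\Sigma(Y)+\kappa(\nu_r).
\end{equation}

\section{Obtaining a rigid process using percolation}\label{sec:rigid}
In this section, $P$ is given by Lemma~\ref{lem:markov} with $I_0=0$, so that $\kappa(\nu_r)\le\eps_r\to0$. Fix $t\in(0,1)$. We will show that the $t$-percolation of $P$ is rigid. The label set of $\nu_r$ grows with $r$, so all estimates must be uniform in $r$.

Fix $\rho$ and take $r>\rho$. Let $\chi_v$ list the spins within distance $\rho$ of $v$, in the order prescribed by the ports. In the chain of $\nu_r$, it is a function of the star at $v$ and is independent of $\xi$. Its entropy $H(\chi)$ does not depend on $r$. The scheme $(t,\eta)$ observes $\xi_v$, and also observes $\chi_v$ with probability $\eta$. Put
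\[ s_t=H(\nu_r)-\tfrac{dt}2H(p)-\log d!. \]

\begin{lemma}\label{lem:reveal}
For every $\zeta>0$, if $\eta$ is small enough and $r$ is large enough, then
\[ \B^*_{t,\eta}\le s_t+\eps_r-\eta(H(\chi)-\zeta). \]
\end{lemma}
\begin{proof}
We first record how the Bethe entropy changes between schemes. Let $\mathcal O$ denote $\xi_o$, the marks at $o$ and the incoming $\pi$-messages. Then
\begin{equation}\label{eq:eta}
\B_{t,0}(\pi)=\B_{t,\eta}(\pi)+\eta H(\chi_o|\mathcal O).
\end{equation}
Now let $\pi$ be a fixed point for $(t,\eta)$, and let $t'\ge t$. Then $\op_{t',\eta}\pi\succeq\pi$. By the computation in \eqref{eq:der}, the derivative of $S_{t',\eta}(\pi)$ in $t'$ is $d\,(D(\op_{t',\eta}\pi,\pi)-I(\pi))$. Hence
\begin{equation}\label{eq:t}
\B_{t',\eta}(\pi)-s_{t'}\ge\B_{t,\eta}(\pi)-s_t+(t'-t)\tfrac d2D(\pi,\pi).
\end{equation}

If $\pi$ is a fixed point for $(1,0)$, the incoming messages can be generated from the ports at other vertices and the types at distance greater than $r+1$. They are thus independent of $\xi_o$, and the plain Bethe entropy of $\pi$ is $\B_{1,0}(\pi)+\log d!$. The plain operator decreases $\pi$, so Lemma~\ref{lem:potential} gives $\B^*_{1,0}\le s_1+\eps_r$. Combining Lemma~\ref{lem:potential} with \eqref{eq:t} and \eqref{eq:eta}, we get, for every $t,\eta$ and every fixed point $\pi$ of that scheme,
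\begin{equation}\label{eq:all}
\B_{t,\eta}(\pi)\le s_t+\eps_r-\eta H(\chi_o|\mathcal O).
\end{equation}

Let $\pi$ be a maximizing fixed point for $(t,\eta)$. We may assume that $\B_{t,\eta}(\pi)\ge s_t-\eta H(\chi)$, and it remains to show that $I(\chi_o;\mathcal O)\le\zeta$. Let $t'=(1+t)/2$, and let $\pi'\succeq\pi$ be the limit of $\op^k_{t',\eta}\pi$. Apply \eqref{eq:t} and Lemma~\ref{lem:potential} from $t$ to $t'$ and from $t'$ to $1$. Comparing with \eqref{eq:all} yields
\begin{equation}\label{eq:D}
(1-t')\tfrac d2D(\pi',\pi')\le\eps_r+\eta H(\chi).
\end{equation}

Generate the incoming messages from $\pi$-messages $m_i$ on the at most $d^{R+1}$ edges entering $B_R$. Couple the percolations with parameters $t\le t'$ monotonically. Condition on the $t'$-cluster of $o$ and on the ports in it. The indices $i$ connected to $o$ at level $t$ form a random subset $U$ of those connected at level $t'$, which contains each with probability at most $\alpha=(t/t')^R$. Summing over the $t'$-connected indices, and using $I(\chi_o;m_i|m_{U\cap[1,i)})\le I(\chi_o,m_{<i};m_i)$, we get
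\[ I(\chi_o;m_U|U)\le\alpha\sum_iI(\chi_o,m_{<i};m_i)\le\alpha\Big(H(\chi)+\sum_iI(m_i;m_{<i})\Big). \]
Seen from the edge $i$, the ports and the other messages in its $t'$-cluster form a channel dominated by $\pi'$, by induction from the leaves. So each term of the last sum has expectation at most $D(\pi',\pi')$, where absent terms count as zero. Allowing for the event that some $\chi_v$ in $B_R$ is observed,
\[ I(\chi_o;\mathcal O)\le\alpha H(\chi)+d^{R+1}D(\pi',\pi')+\eta|B_R|H(\chi). \]
Choose $R$ large, and then use \eqref{eq:D}.
\end{proof}

Let $X^r$ be the $t$-percolation of the chain of $\nu_r$. It contains marks $\omega$ and spins $\sigma$, and ports $\xi$ which are independent of $(\omega,\sigma)$. We still read $\chi_v$ from the star at $v$; together with $\omega$ and $\xi$, it determines the spins within distance $\rho$ of $v$ in its open cluster. By Lemma~\ref{lem:calc}(c),
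\[ \Sigma(X^r)=s_t+\log d!+\tfrac d2H(t). \]

\begin{lemma}\label{lem:gap}
For all $\rho$ and $c>0$ there is $\gamma>0$ such that the following holds for all large $r$. Every process $(X^r,Y)$ with $I((\omega,\sigma)_{B_\rho};Y|\xi)\ge c$ satisfies $\Sigma(X^r,Y)\le\Sigma(X^r)+\Sigma(Y)-\gamma$.
\end{lemma}
\begin{proof}
Declare vertices to be \emph{centers} independently with probability $\eta_0$, and put $\eta=|B_\rho|\eta_0$. The closed edges cut the $\rho$-ball of a center into pieces. In each piece, \emph{flag} the vertex nearest to the center. Given $\omega$, the flags at different vertices of one cluster depend on disjoint sets of potential centers, and each has probability at most $\eta$. Using extra coins, flag further vertices so that each probability is exactly $\eta$. By Lemma~\ref{lem:calc}(b), we may assume that $Y$ includes the centers and the coins.

We now add information to $Y$ in stages, bounding the cost by Lemma~\ref{lem:calc}(a). Let $e$ be the number of edges touching $B_\rho$, and let $k$ be the expected number of pieces.
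\begin{itemize}
\item Add the ports, at cost $\log d!$.
\item At each center, add the marks on the edges touching its ball and $\chi_v$ for the vertices it flags, listed in port order. This determines $(\omega,\sigma)$ on the ball, so the cost is at most $\eta_0(eH(t)+kH(\chi)-c)$.
\item Add the remaining marks, at cost $(d/2-\eta_0e)H(t)+O(\eta_0^2)$.
\item Add $\chi_v$ at the remaining flagged vertices, at cost $(\eta-\eta_0k)H(\chi)+O(\eta_0^2)$.
\end{itemize}
Lemma~\ref{lem:spatial} now applies with the scheme $(t,\eta)$. Together with Lemma~\ref{lem:reveal}, it gives
\[ \Sigma(X^r,Y)\le\Sigma(Y)+\Sigma(X^r)-\eta_0c+\eta\zeta+\eps_r+O(\eta_0^2), \]
with an implied constant independent of $r$. Take $\zeta=c/(4|B_\rho|)$, then $\eta_0$ small, then $r$ large.
\end{proof}

\begin{theorem}\label{thm:rigid}
The $t$-percolation $X=(\omega,\sigma)$ of $P$ is rigid, and $\Sigma(X)\ge\Sigma(P)+\frac d2H(t)$.
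\end{theorem}
\begin{proof}
Take labeled graphs whose statistics tend to $P$ with independent marks, and rematch the closed half-edges uniformly, with fresh twists. This operation is symmetric, and w.h.p.\ produces statistics near $X$. The lower bound follows from Lemma~\ref{lem:count}(c).

For rigidity, let $(X,Y)$ satisfy $I(X_{B_\rho};Y)\ge c$ and $\Sigma(X,Y)>-\infty$, and let $\eps>0$. We transfer $Y$ to $X^r$. Choose $k>\rho$ with $\Sigma_k(Y)<\Sigma(Y)+\eps$ and $I(X_{B_\rho};Y_{B_k})>c/2$. Let $a$ be the labeling by $k$-types of $(X,Y)$. For $\ell\gg k$, let $b_v$ be the conditional law of the star of $a$ at $v$, given the star of $\ell$-types of $X$. Let $b_{v,h}$ be its marginal on $h$. Applying Lemma~\ref{lem:count}(b) to the pair of type labelings,
\[ \Sigma(X,Y)\le\Sigma_\ell(X)+b,\qquad b=\E H(b_v)-\tfrac d2\E H(b_{v,h}). \]
As $\ell\to\infty$, the marginals from the two ends of an edge both converge to the conditional law of its type given $X$. Here we use martingale convergence and the invariance of that type under automorphisms fixing the edge.

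For $r$ large, the part $(\omega,\sigma)$ of $X^r$ has the same law as $X$ on $B_{\ell+k+1}$. Compute $b_v$ from it by the same rule. Given $X^r$, draw stars $a'_v$ as a Markov chain with marginals $b_v$, in which adjacent stars interact through a symmetric optimal coupling of their two marginals on the common edge. The mutual information across an edge is at most $H(b_{v,h})$, so Lemma~\ref{lem:calc}(c) gives $\Sigma(X^r,a')\ge\Sigma(X^r)+b$.

Let $Y'$ be the $Y$-labels read from $a'$. With probability $1-o_\ell(1)$, the labeling $a'$ is compatible on $B_k$. In that case $a'_o$ is the true star of $k$-types of $(\omega,\sigma,Y')$. Thus for large $\ell$, the law of $(\omega,\sigma,Y')$ on $B_k$ is close to that of $(X,Y)$, and $H(a'_o|X^r,Y')\le\eps$. It follows that
\[ \Sigma(X^r,Y')\ge\Sigma(X^r)+b-\eps,\qquad\Sigma(Y')\le\Sigma(Y)+\eps,\qquad I((\omega,\sigma)_{B_\rho};Y')\ge c/2. \]
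Since $\xi$ is independent of $(\omega,\sigma,Y')$, Lemma~\ref{lem:gap} gives $b\le\Sigma(Y)+2\eps-\gamma$, where $\gamma$ does not depend on $Y$ or $\eps$. Let $\ell\to\infty$ and $\eps\to0$.
\end{proof}

\section{Following a rigid process through a tilted graph}\label{sec:tilt}
A \emph{partial graph} leaves some half-edges \emph{free}. Its \emph{completion} is a uniformly random graph containing it.

\begin{defn}
In a \emph{round}, each possible twisted edge $e$ between free half-edges has a Poisson clock of rate $\lambda(e)\le M/n$, and the rates at each free half-edge sum to $1$. The clocks run for a time $\delta\le1$. When a clock rings, its edge is added if both half-edges are still free. A \emph{strategy} starts from the empty graph and plays at most $M$ rounds, choosing $\lambda$ and $\delta$ as functions of the current partial graph. Here $M$ does not depend on $n$. The \emph{output} is the completion of the final partial graph.
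\end{defn}

\begin{lemma}\label{lem:strategy}
For all $\theta,\eps>0$ there is a strategy whose output $G$ satisfies, for large $n$,
\[ \E\Phi(G)\le-\theta^{-1}\log\E Z(\G)^{-\theta}+O(\eps n). \]
The implied constant does not depend on $\theta$ or $\eps$.
\end{lemma}
\begin{proof}
Assume $\eps\le1/2$. For a partial graph $G_0$, let $V(G_0)=-\theta^{-1}\log\E[Z(\G)^{-\theta}\mid\G\supseteq G_0]$. Coupling completions by a switching shows that adding an edge changes $V$ by at most $L$.

Suppose $G_0$ has $N\ge\eps n$ free half-edges. Draw a graph containing it with probability proportional to $Z^{-\theta}$, and list the new edges $e_1,e_2,\dots$ in random order. Let $G_m=G_0+e_1+\dots+e_m$, and let $k_m$ be the law of $e_{m+1}$ given $G_m$. Its density with respect to a uniform new edge is $\exp(-\theta(V(G_m+e)-V(G_m)))$. Since relative entropy is nonnegative, $V(G_m)$ is a supermartingale. Moreover $k_m=O_{\theta,\eps}(n^{-2})$ for $m\le N/4$.

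By exchangeability $k_m$ is a martingale, so $n^2\E\|k_m\|_2^2$ is bounded and nondecreasing. By pigeonhole, there is $\delta$ in a fixed finite subset of $\{\eps,\eps^2,\dots\}$ such that
\[ \E\|k_l-k_m\|_1\le\eps\qquad\text{for } m=\lfloor\eps\delta N/2\rfloor\le l\le\ell=\lfloor\delta N/2\rfloor. \]
Thus $e_{m+1},\dots,e_\ell$ can be coupled with independent samples from $k_m$, with at most $\eps\ell$ expected disagreements.

Play a round of length $\delta$ from $G_0$. Use rates $(N/2-m)k_m$ on the half-edges that are free in $G_m$, and uniform rates among the other $2m$. The rates at each half-edge sum to $1$. In expectation, $O(\delta^2N)$ rings are lost to conflicts, and $O(\eps\delta N)$ involve the other $2m$ half-edges. So the result can be coupled with $G_\ell$ up to $O(\eps\delta N)$ expected edges. For the best choice of $e_1,\dots,e_m$, the round increases $\E V$ by at most $O(\eps\delta N)$.

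Each round w.h.p.\ matches $\Omega(\delta N)$ half-edges. Hence a bounded number of rounds reaches $N<\eps n$, and the total increase is $O(\eps n)$. At that point $V$ is within $O(\eps n)$ of $\Phi$ of the completion.
\end{proof}

We need two properties of any strategy.

First, the completion after any round has density $e^{O(n)}$ with respect to $\G$. Indeed, a round adds a given set of $m$ edges with probability at most $(M/n)^m$, and there are $e^{O(n)}$ ways to assign edges to rounds.

Second, given the state before a round, the log partition function of any spin system on the next completion deviates from its mean by $\eps n$ with exponentially small probability. To see this, run the round with the same clocks from two states that differ in $O(1)$ edges. A half-edge that is free in only one run passes this discrepancy on at rate at most $1$, and discrepancies do not multiply. So the Doob martingale has bounded jumps, occurring at total rate $O(n)$, and the usual exponential inequality applies.

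Now fix a rigid process $X$, and let $p$ be the law of its $r$-type. Given a partition $y$ of the half-edges into boundedly many classes, call a labeling \emph{$\eta$-biased} if, for some class $y_i$ and type $a$, the number of half-edges in $y_i$ with $r$-type $a$ differs from $p(a)|y_i|$ by at least $\eta n$.

\begin{lemma}\label{lem:moments}
Let $G$ have density $e^{O(n)}$ with respect to $\G$, and let $\eta_n\to0$. Let $\mathcal N$ count the labelings of $G$ with statistics within $\eta_n$ of $X$, and let $\mathcal N_y$ count the $\eta$-biased ones among them. Then, for some $\gamma>0$ and all large $n$,
\[ \E\mathcal N^2\le e^{2n\Sigma(X)+o(n)},\qquad\E\max_y\mathcal N_y\le e^{n(\Sigma(X)-\gamma)}. \]
\end{lemma}
\begin{proof}
Rigidity and Lemma~\ref{lem:calc}(b) give $\Sigma(X,Y)\le\Sigma(X)+\Sigma(Y)$ for all $Y$. So any process made of $k$ copies of $X$ has annealed entropy at most $k\Sigma(X)$. By \eqref{eq:first}, the $k$th moment of $\mathcal N$ on $\G$ is at most $e^{kn\Sigma(X)+o(n)}$.

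Regard $y$ as a labeling, and attach to each half-edge the identity element of $\Gamma$, on which $\Gamma$ acts by multiplication. A limit $(X,Y)$ of the statistics of biased pairs has $I(X_{B_r};Y)\ge c$ for some $c=c(\eta)>0$. Applying rigidity $k$ times and using \eqref{eq:first}, on $\G$ we get
\[ \E\sum_y\mathcal N_y^k\le\exp\big(C'n+kn(\Sigma(X)-2\gamma)+o(n)\big), \]
where $C'$ and $\gamma>0$ do not depend on $k$. If the density is at most $e^{Cn}$, then $\E f(G)\le e^{Cn/k}(\E f(\G)^k)^{1/k}$ for all $f\ge0$. Both claims follow by taking $k$ large.
\end{proof}

Say that a random graph \emph{carries} $X$ if for every $\eps>0$ it has, w.h.p., at least $e^{n(\Sigma(X)-\eps)}$ labelings with statistics within $\eps$ of $X$.

\begin{theorem}\label{thm:carry}
The output of every strategy carries every rigid process.
\end{theorem}
\begin{proof}
We use induction on the number of rounds. Let $G_0$ be the state before a round, and let $G$ be the completion after it. It suffices to show that for some $\eta_n\to0$, w.h.p.,
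\begin{equation}\label{eq:goal}
\E[\mathcal N(G)\mid G_0]\ge e^{n\Sigma(X)-o(n)}.
\end{equation}
Indeed, Lemma~\ref{lem:moments} and the Paley--Zygmund inequality then give $\mathcal N(G)\ge e^{n\Sigma(X)-o(n)}$ with conditional probability $e^{-o(n)}$. By concentration, the spin system with $F=-\beta\|\mu_R-X_{B_R}\|_{TV}$, defined on labelings of the same kind as $X$, has log partition function at least $n\Sigma(X)-o(n)$ w.h.p. Taking $R$ and $\beta$ large shows that $G$ carries $X$. With no rounds, \eqref{eq:goal} holds by Lemma~\ref{lem:count}(c), which starts the induction.

Suppose now that the completion of $G_0$ carries $X$. Fix $r$, and let $N$ be the number of free half-edges. For a labeling $a$ by $r$-types and a possible edge $e$ at $h$, put
\[ \lambda^a(e)=\lambda(e)\,\frac{\mathbf 1[e\text{ is compatible with }a]}{p(a_h)}, \]
with value $0$ if $p(a_h)=0$. Call $a$ \emph{good} if it is compatible with $G_0$ and satisfies three conditions:
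\begin{itemize}
\item its star statistics are within $o(1)$ of those of the $r$-types of $X$;
\item each type occurs on the free half-edges with the frequency given by $p$, up to $o(n)$ half-edges;
\item the rates $\lambda^a$ sum to $1+o(1)$ at all but $o(n)$ free half-edges.
\end{itemize}

For each free $h$, partition the half-edges according to whether they are free and according to the rounded values of $n\lambda$ on the edges joining them to $h$. By Lemma~\ref{lem:moments} and the induction hypothesis, w.h.p.\ over $G_0$ the following holds for all these partitions. Among pairs consisting of a graph containing $G_0$ and a labeling counted by $\mathcal N$, only an exponentially small fraction is biased. Averaging over $h$, and letting $\eta$ and the rounding error tend to zero slowly, we find that almost all such pairs have good types. By Lemma~\ref{lem:count}(a), the number of distinct good $a$ that arise is at least
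\begin{equation}\label{eq:good}
\exp\big(n\Sigma(X)+\tfrac N2H(p)-o(n)\big).
\end{equation}

Fix a good $a$. Consider the process that plays the round with rates $\lambda^a$, and then completes uniformly among compatible matchings. The rates are $O(1/n)$ and almost all their sums are $1+o(1)$. So the graph of rings converges locally to a Poisson Galton--Watson tree, independently around distinct typical half-edges. Almost every pair of half-edges is therefore free at time $s$ with probability $(1+s)^{-2}+o(1)$. Consequently, along this process, the total available rates computed from $\lambda$ and from $\lambda^a$ have the same expectation up to $o(n)$.

By the likelihood ratio formula for jump processes, the relative entropy of this round with respect to the true round is $o(n)$ plus the expected sum of $\log(1/p(a_h))$ over the added edges. By Lemma~\ref{lem:count}(a) and Gibbs' inequality, the completion contributes at most the same sum over the remaining edges, plus $o(n)$. The total is at most $\frac N2H(p)+o(n)$. The modified process always produces a graph compatible with $a$, so
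\[ \Pr[G\text{ is compatible with }a\mid G_0]\ge\exp\big(-\tfrac N2H(p)-o(n)\big). \]
Compatible rewiring preserves $r$-types. Multiplying by \eqref{eq:good}, the expected number of labelings of $G$ with $\mu_r$ within $o(1)$ of $X_{B_r}$ is at least $e^{n\Sigma(X)-o(n)}$. Letting $r\to\infty$ slowly proves \eqref{eq:goal}.
\end{proof}

\section{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi=\limsup\E\Phi(\G)/n$. By concentration, Lemma~\ref{lem:markov} applies with $y=\varphi$ and $I_0=0$. Let $P$ be the resulting process and $X$ its $t$-percolation. By Theorems~\ref{thm:rigid} and~\ref{thm:carry}, the output $G$ of any strategy has w.h.p.\ at least $\exp(n(\Sigma(P)+\frac d2H(t)-o(1)))$ labelings $(\omega,\sigma)$ with statistics near $X$.

There are at most $\exp(\frac{dn}2H(t)+o(n))$ choices of $\omega$. The spins of $X$ on $B_{r_0}$ are within $O(1-t)$ of $P$ in total variation. Hence w.h.p.
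\[ \Phi(G)/n\ge\Sigma(P)+F(P)-O(1-t)-o(1)\ge\varphi-O(1-t)-o(1). \]
Let $t\to1$ and apply Lemma~\ref{lem:strategy}. For every $\theta>0$ we obtain
\[ \E Z(\G)^{-\theta}\le e^{-\theta n\varphi+o(n)}. \]
By Jensen's inequality, $\liminf\E\Phi(\G)/n\ge\varphi$, so $\Phi(\G)/n\to\varphi$ in probability. By Markov's inequality, $\Pr[\Phi(\G)\le n(\varphi-\eps)]\le e^{-\theta\eps n+o(n)}$, and $\theta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Write $q_n(x)=\Pr[\Phi(\G)\ge nx]$. For $x\ge\varphi$, define
\[ \I(x)=\lim_{\eps\downarrow0}\liminf_n-\tfrac1n\log q_n(x-\eps). \]
We first show that $\liminf$ can be replaced by $\limsup$. Fix $\eps$, and suppose that the $\liminf$ equals $I_0<\infty$. Along a subsequence, $\Phi/n\to y\ge x-\eps$ on an event of probability $e^{-n(I_0+o(1))}$.

For an integer $k$, the power $Z^k$ is the partition function of a spin system on $\Omega^k$, whose function $F_k$ is the sum of $F$ over the coordinates. Apply Lemma~\ref{lem:markov} to this system, to get $P$ with $\Sigma(P)+F_k(P)\ge ky-I_0$. For \emph{all} large $n$, count the labelings of $\G$ in a slowly shrinking neighborhood of $P^{(r)}$. The first moment is $e^{n\Sigma_r(P)+o(n)}$. By \eqref{eq:first}, \eqref{eq:subadd} and \eqref{eq:kappa}, the second moment is at most $e^{n(2\Sigma_r(P)+I_0+\eps_r)+o(n)}$. The Paley--Zygmund inequality gives
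\[ q_n(y-I_0/k-o(1))\ge e^{-n(I_0+\eps_r)-o(n)}. \]
Taking $k$ and then $r$ large, we get $\limsup-\frac1n\log q_n(x-2\eps)\le I_0\le\I(x)$, as claimed.

Next, represent $\G$ by a uniform ordering of the half-edges, with consecutive ones paired. Reshuffling by transpositions and resampling the twists joins $\G$ to an independent copy in $O(n)$ switchings, with every intermediate graph uniform. With probability at least $(1-o(1))q_n(x-\eps)$, the value of $\Phi/n$ starts at or above $x-\eps$ and ends below $x+\eps$. In that case it comes within $2\eps$ of $x$. Therefore
\[ q_n(x-\eps)/O(n)\le\Pr[|\Phi(\G)/n-x|<2\eps]\le q_n(x-2\eps). \]
So the local exponential rate at each $x\ge\varphi$ exists and equals $\I(x)$. At $x<\varphi$ it is infinite, by Theorem~\ref{thm:lower}. Since $\Phi/n$ is bounded, these local rates give the large deviation principle \cite[Theorem 4.1.11]{dz}. The function $\I$ is nondecreasing by definition, and concentration shows that it vanishes only at $\varphi$. The statement about moments follows from Varadhan's lemma.
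\end{proof}

\end{document}
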